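# The Sharp Minimax Growth Rate of a Bayes Factor for Equality of Normal Means in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast evidence can accumulate against the equality of two normal mean vectors when the covariance matrix $\Sigma$ is unknown and the dimension is unrestricted. We construct a conditional Bayes factor whose null expectation is one for every $\Sigma$. Alternatives are classified by a signal strength $\lambda$ and an effective dimension $d$. Suppose that the sample size $n$ and $\lambda/\sqrt d$ diverge, and that a prior scale diverges slowly enough. Then the Bayes factor tends to zero under the null, and under the alternative its logarithm is at least $\{1-o_p(1)\}K$ for an explicit function $K$ of $(n,d,\lambda)$. No statistic with null expectation at most one improves the leading constant in the worst case over the class. The function $K$ agrees with the rate for known $\Sigma$ exactly when $\lambda^2\le d(n-1)$. These results sharpen the consistency theorem of Zoh, Sarkar, Carroll and Mallick, and they extend to unequal covariance matrices.

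**Some Key Words:** Bayes factor consistency; Effective dimension; E-value; Minimax testing; Phase transition

## 1 Introduction

Hotelling's statistic cannot be computed when two samples have more variables than observations. One remedy is to use the Euclidean distance between the sample means (Bai and Saranadasa, 1996; Chen and Qin, 2010). At fixed error probabilities, Blanchard and Fermanian (2021) showed that the smallest detectable distance has order $d^{1/4}(\|\Sigma\|/n)^{1/2}$, where $d=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2$. Wang (2027) obtained limiting maximin powers at a fixed level in models with dominant principal components.

A second remedy is to apply Hotelling's statistic to random projections of the data (Lopes *et al.*, 2011; Srivastava *et al.*, 2016; Ouyang *et al.*, 2026). Combining projections complicates calibration. Srivastava (2026) showed that the null law of the averaged p-value can depend on $\Sigma$, and proved consistency of a permutation version.

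Zoh *et al.* (2018) brought random projections to Bayesian testing. Their Theorem 1, on which the consistency of their tests rests, takes the projected dimension proportional to $n$. For a fixed prior, it states that the log Bayes factor tends to $-\infty$ under the null and to $\infty$ when the mean difference is drawn from the prior. For shrinking priors, it gives divergence provided that the projected $F$ statistic itself diverges. Later, Lee *et al.* (2021) proved consistency of a maximum pairwise Bayes factor at the optimal order of separation in the maximum norm. Jiang and Xu (2022) and He *et al.* (2025) derived normal limits for statistics motivated by Bayes factors. To our knowledge, the best possible growth rate of a Bayes factor in this problem has not been determined.

In this paper, we find that rate in the minimax sense, with its constant, for normal samples. A single Bayes factor attains it, and we impose no condition on the dimension or on the spectrum of $\Sigma$. The result covers every signal strength above the fixed-level detection boundary, provided that a prior scale grows slowly enough. When $\Sigma=\sigma^2I_p$, the requirement that the projected $F$ statistic diverge means $\lambda\gg p$, where $\lambda$ is the noncentrality parameter. We need only $\lambda\gg\sqrt p$. The result also gives the sharp detection boundary for significance levels that tend to zero at any speed.

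Section 2 constructs the Bayes factor and states the main theorem. Section 3 establishes its optimality and treats unequal covariance matrices. Section 4 compares it with the projected Bayes factor, and Section 5 concludes. Proofs are in the Appendix.

## 2 A conditional Bayes factor in high dimensions

We observe independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. Put
$$n=n_1+n_2\ge3,\quad \nu=n-1,\quad n_0=n_1n_2/n,\quad \delta=\mu_2-\mu_1,\quad \zeta=n_0^{1/2}\delta .$$
We test $H_0:\delta=0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Let $D$ be the difference of the sample means, $S$ the pooled covariance matrix, and $A$ the grand mean, with expectation $\mu$. Let $Z$ be the $\nu\times p$ matrix whose first row is $n_0^{1/2}D^T$ and whose other rows are orthonormal within-sample contrasts. The data are equivalent to the independent pair $(A,Z)$. The rows of $Z$ are independent normal vectors with covariance $\Sigma$. The first has mean $\zeta$ and the others have mean zero.

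Let $G=ZZ^T$ have eigenvalues $\omega_1\ge\dots\ge\omega_\nu$ with average $\bar\omega$, and put $s^2=\sum_i(\omega_i-\bar\omega)^2$. Thus $G_{11}=n_0\|D\|^2$, and the nonzero $\omega_i$ are the nonzero eigenvalues of $(n-2)S+n_0DD^T$. Almost surely $s>0$ and $\omega_1>G_{11}$. For a prior scale $a\ge1$, define
$$B_x=\frac{\det(zI-G)^{1/2}}{(z-G_{11})^{\nu/2}}\ \text{ with }z=\omega_1+\frac sx,\qquad BF_{10}=\int_0^\infty B_x\,\frac{a\,dx}{(a+x)^2}.\tag{1}$$
This requires one eigendecomposition and a one-dimensional integral.

To interpret (1), write $Z=OZ_0$. Here $Z_0$ is a function of $Z^TZ$ with $Z_0Z_0^T=\operatorname{diag}(\omega_i)$, and $O$ is drawn uniformly from the orthogonal matrices satisfying the equation. Let $u$ be the first row of $O$, so that $G_{11}=\sum_i\omega_iu_i^2$. Given $Z^TZ$, the density of $u$ on the unit sphere is proportional to $\exp(\xi^Tu)$, where $\xi=Z_0\Sigma^{-1}\zeta$. In particular, $u$ is conditionally uniform under $H_0$.

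**Lemma 1.** *$BF_{10}$ is the Bayes factor of this conditional likelihood for a proper prior on $\xi$ that depends only on $a$ and the $\omega_i$. Under $H_0$, $E(BF_{10})=1$ for all $n,p,\mu$ and $\Sigma$.*

We prove Lemma 1 in Appendix A. The conditioning comes from the spherical and rotation tests of Läuter (1996) and Langsrud (2005). Nonnegative statistics with null expectation at most one are called e-values (Grünwald *et al.*, 2024), and Koning (2023) studies their construction under group invariance.

### 2.1 The rate of growth

For an integer $d\ge1$ and $\lambda>0$, let $\mathcal A(d,\lambda)$ consist of all $(\mu,\delta,\Sigma)$ such that, for some $\sigma>0$,
$$\|\Sigma\|\le\sigma^2,\qquad \operatorname{tr}(\Sigma^2)\le d\sigma^4,\qquad \|\zeta\|^2\ge\lambda\sigma^2.\tag{2}$$
Every alternative belongs to the class with $d=\lceil\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2\rceil\le p$ and $\lambda=n_0\|\delta\|^2/\|\Sigma\|$. Define $K_0=\{\lambda-d\log(1+\lambda/d)\}/2$ and
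$$K=\begin{cases}K_0,&\lambda\le\sqrt{d\nu},\\[1ex] \dfrac\nu2\log\dfrac{\lambda(\lambda+\nu)}{\nu(\lambda+d)}+\dfrac d2\left\{\dfrac\nu\lambda-\log\left(1+\dfrac\nu\lambda\right)\right\},&\lambda>\sqrt{d\nu}.\end{cases}\tag{3}$$
All of $p,d,\lambda$ and $a$ may depend on $n$. When $n\to\infty$, we have $K\to\infty$ if and only if $\lambda/\sqrt d\to\infty$; see Appendix B.

**Theorem 1.** *Let $p$ be arbitrary.*

**a.** *If $a\to\infty$, then under $H_0$, $\log BF_{10}\to-\infty$ in probability, uniformly in $n,p,\mu$ and $\Sigma$.*

**b.** *If $n\to\infty$, $\lambda/\sqrt d\to\infty$ and $\log a=o(K)$, then for every $\epsilon>0$,*
$$\inf_{\mathcal A(d,\lambda)}P\{\log BF_{10}\ge(1-\epsilon)K\}\to1.$$

The proof is in Appendix D. The Bayes factor does not use $d$, $\lambda$ or $\sigma$. It is consistent under both hypotheses whenever $n\to\infty$, $n_0\|\delta\|^2/\{\operatorname{tr}(\Sigma^2)\}^{1/2}\to\infty$, and $a$ diverges slowly enough.

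Formula (3) connects several regimes. If $\lambda=o(d)$ and $\lambda\le\sqrt{d\nu}$, then $K\sim\lambda^2/(4d)$. If $d$ is fixed and $\lambda$ has order $n$, then $K\sim(\nu/2)\log(1+\lambda/\nu)$, the exponent of Student's test. If $d/\nu\to\infty$ and $\lambda=\rho\sqrt{d\nu}$ with $\rho$ fixed, then $K/\nu$ tends to $\rho^2/4$ for $\rho\le1$ and to $\log\rho+1/(4\rho^2)$ for $\rho>1$.

### 2.2 Choice of the prior scale

For $0\le b<1/(\omega_1-G_{11})$, let
$$\psi(b)=\tfrac12\log\det\{I+b(G_{11}I-G)\}.$$
This is $\log B_x$ in another parametrization. It has the form of the dual empirical likelihood of Owen (1988), with the eigenvalues as observations. The next lemma bounds the cost of integrating over $x$.

**Lemma 2.** *If $\psi(b)\ge2$ and $0<\epsilon<1$, then*
$$\log BF_{10}\ge(1-\epsilon)\psi(b)-\log\{6a(1+sb)/\epsilon^2\}.$$

The proof is in Appendix A. The scale $a$ enters this bound only through $\log a$. For example, $a=\log n$ satisfies both parts of Theorem 1 whenever $K/\log\log n\to\infty$. A fixed $a$ suffices if only a consistent test is wanted.

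## 3 Tests based on the Bayes factor

### 3.1 Common covariance matrix

A test has level $\alpha$ if its null rejection probability is at most $\alpha$ for every $\mu$ and $\Sigma$. By Lemma 1 and Markov's inequality, rejecting when $BF_{10}\ge1/\alpha$ has level $\alpha$ at every sample size.

**Theorem 2.** *Let $n\to\infty$, $\lambda/\sqrt d\to\infty$ and $p\ge d$, and fix $0<\epsilon<1$.*

**a.** *If $\log(1/\alpha_n)\le(1-\epsilon)K$ and $\log a=o(K)$, the power of the Bayes factor test tends to one uniformly over $\mathcal A(d,\lambda)$.*

**b.** *If $\log(1/\alpha_n)\ge(1+\epsilon)K$, then $\inf_{\mathcal A(d,\lambda)}E(\phi_n)\to0$ for every sequence of possibly randomized tests $\phi_n$ of level $\alpha_n$. Consequently, every sequence of e-values $E_n$ satisfies*
$$\inf_{\mathcal A(d,\lambda)}P\{\log E_n\ge(1+\epsilon)K\}\to0.$$

We prove Theorem 2 in Appendix E. Part (b) assumes no invariance, and the competitor may know $d$ and $\lambda$. It applies to any average of projected Bayes factors and to any correctly calibrated vote among them.

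For comparison, we record the answer when $\Sigma$ is known. Its proof, also in Appendix E, is a standard calculation of the kind found in Ingster and Suslina (2003).

**Proposition 1.** *Under the conditions of Theorem 2, suppose that tests may depend on $\Sigma$ and need have level $\alpha_n$ only at that $\Sigma$. The maximin power over $\mathcal A(d,\lambda)$ tends to one if $\log(1/\alpha_n)\le(1-\epsilon)K_0$, and to zero if $\log(1/\alpha_n)\ge(1+\epsilon)K_0$.*

An unknown covariance matrix therefore costs nothing to first order when $\lambda\le\sqrt{d\nu}$. Beyond this point $K<K_0$. The ratio $K/K_0$ stays away from one if $\nu/d$ is bounded and $\liminf\lambda/\sqrt{d\nu}>1$.

The threshold is the one at which a rank-one signal produces an outlying eigenvalue (Baik *et al.*, 2005; Benaych-Georges and Nadakuditi, 2012). Above it, a null model with one inflated variance can explain part of the observed mean difference.

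### 3.2 Unequal covariance matrices

Zoh *et al.* (2018) name unequal covariance matrices as a direction for extension. Let these be $\Sigma_1$ and $\Sigma_2$, with $2\le n_1\le n_2$. We use the reduction of Scheffé (1943) and Bennett (1951).

The first row of $Z$ is now $n_1^{1/2}D^T$. Each of the other $n_1-1$ rows is a contrast from the first sample plus $(n_1/n_2)^{1/2}$ times a contrast from the second, the contrasts being orthonormal within each sample. In (1)–(3), take $\nu=n_1$, $\zeta=n_1^{1/2}\delta$ and $\Sigma=\Sigma_1+(n_1/n_2)\Sigma_2$.

**Theorem 3.** *With these definitions, and with $n_1\to\infty$ in place of $n\to\infty$, Lemma 1 and Theorems 1 and 2 hold for normal samples with arbitrary positive definite $\Sigma_1$ and $\Sigma_2$. Levels and null expectations now refer to all such pairs.*

The proof is in Appendix F. Although the reduction discards contrasts, no procedure improves on its minimax rate.

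## 4 Comparison with the projected Bayes factor

Let $f^\star$ be the $F$ statistic of the data projected to $m$ dimensions, with $\vartheta=m/\nu$ converging in $(0,1)$. For the prior $\delta\sim N_p(0,\Sigma/\tau_0)$ and $\eta=n_0/\tau_0$, the Bayes factor of Zoh *et al.* (2018) is
$$BF^\star=(1+\eta)^{-m/2}\left\{\frac{1-\vartheta+\vartheta f^\star/(1+\eta)}{1-\vartheta+\vartheta f^\star}\right\}^{-\nu/2}.$$

First suppose that $\delta$ is drawn from this prior, and put $r_n=\eta\operatorname{tr}(\Sigma)/\{\operatorname{tr}(\Sigma^2)\}^{1/2}\ge\eta$. The Laplace transform of $\|\zeta\|^2$ gives
$$P\{\|\zeta\|^2\le\epsilon\eta\operatorname{tr}(\Sigma)\}\le e(1+2/\epsilon)^{-1/2}.$$
Theorem 1 and (B.4) therefore give $\log BF_{10}\to\infty$ in probability if $n\to\infty$, $r_n\to\infty$ and $\log a=o\{\min(r_n,n)\}$. Taking $a=\min(n_1,n_2)\to\infty$ recovers both conclusions of their Theorem 1(a) for every $\Sigma$. Shrinking priors with $r_n\to\infty$ are also covered, although $f^\star\to1$ when $\eta\to0$.

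Next let $\Sigma=\sigma^2I_p$, $d=p\ge m$ and $\lambda=\|\zeta\|^2/\sigma^2$, and let the projection be uniformly distributed. The projected noncentrality is $(\lambda m/p)\{1+O_p(\nu^{-1/2})\}$, so $\log f^\star=\log(1+\lambda/p)+O_p(\nu^{-1/2})$. Over $1+\eta>0$, the expression for $BF^\star$ is largest at $1+\eta=f^\star$. Hoeffding's lemma, $\log(1-\vartheta+\vartheta e^y)-\vartheta y\le y^2/8$, then gives
$$\sup_{\tau_0}\log BF^\star\le\tfrac1{16}\{\nu^{1/2}\log(1+\lambda/p)+O_p(1)\}^2.$$
In contrast, $K\ge(p/4)\log^2(1+\lambda/p)$ when $\lambda\le\sqrt{p\nu}$. This exceeds the leading term above by a factor of $4p/\nu$. For instance, if $p\ge\nu^2$ and $\lambda=\sqrt{p\nu}$, then $BF^\star=O_p(1)$ however $\tau_0$ is chosen, while $K\sim n/4$.

These guarantees do not imply dominance at every alternative. If $\Sigma$ has a dominant eigenvector orthogonal to $\delta$, then $f^\star$ may diverge while $K$ stays bounded. The average of $BF_{10}$ and $BF^\star$ with $\eta=1$ retains Theorem 1 and also diverges whenever $f^\star$ does. Indeed, $\nu^{-1}\log BF^\star$ then has a negative limit if $f^\star\to1$ and a positive limit if $f^\star\to\infty$.

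## 5 Conclusion

We have strengthened Bayes factor consistency for the normal two-sample problem to an exact minimax rate of growth over the classes (2). The rate depends on the dimension and the covariance matrix only through $d$ and $\lambda$. Calibration is exact in finite samples but relies on normality. The optimality statements are first-order asymptotic results, and we have not studied their finite-sample accuracy.

# Appendix

## Appendix A Proofs of Lemmas 1 and 2

Put $q_i=(\omega_1-\omega_i)/s$ and $q_0=\sum_iq_iu_i^2$. Then $0=q_1\le\dots\le q_\nu$, $\sum_{i=1}^\nu(q_i-\bar q)^2=1$, and
$$B_x=(1+xq_0)^{-\nu/2}\prod_{i=1}^\nu(1+xq_i)^{1/2}.\tag{A.1}$$

**Lemma 1.** Let $y_i\sim N\{0,(1+xq_i)^{-1}\}$ be independent. Integration in polar coordinates shows that (A.1) is the density of $y/\|y\|$ relative to the uniform law. This is the angular central Gaussian law (Tyler, 1987). Hence $E(B_x\mid Z^TZ)=1$ under $H_0$.

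With $H=\operatorname{diag}(\omega_i/z)$ and $g\sim N_\nu(0,I)$, the density $B_x$ is proportional to
$$(1-u^THu)^{-\nu/2}\propto\int_0^\infty r^{\nu/2-1}e^{-r}E_g\exp\{(2r)^{1/2}g^TH^{1/2}u\}\,dr.$$
It is therefore a positive mixture of the normalized densities proportional to $\exp(\xi^Tu)$. The mixing measure has mass one because $B_x$ integrates to one. Mixing over $x$ proves the lemma. ∎

**Lemma 2.** We have $\log B_x=\psi(b)$ at $x=x(b)=sb/\{1-b(\omega_1-G_{11})\}$. The function $\psi$ is concave, vanishes at zero, and tends to $-\infty$ at the right endpoint. Since it takes a positive value, it has an interior maximizer $\hat b$.

Put $\hat x=x(\hat b)$ and $w_i=1+\hat xq_i$. The equation $\psi'(\hat b)=0$ says that $w_0$ is the harmonic mean of $w_1,\dots,w_\nu$. As $w_i\ge1$,
$$2\psi(\hat b)\le\sum_i\Big(\frac{w_i}{w_0}-1\Big)=\frac1\nu\sum_{i<j}\frac{(w_i-w_j)^2}{w_iw_j}\le\hat x^2.$$
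Thus $\hat x\ge2$.

Let $x_1=x\{(1-\epsilon)b\}$. Then $x_1\le sb/\epsilon$ and $x(b)\ge(1+\epsilon)x_1$. By concavity, $\log B_x\ge(1-\epsilon)\psi(b)$ on $[x_1,\max\{x(b),\hat x\}]$. This interval contains $[x_0,(1+\epsilon)x_0]$, where $x_0=\max(x_1,1)\le(1+sb)/\epsilon$. The prior mass of the latter interval is
$$\frac{a\epsilon x_0}{(a+x_0)\{a+(1+\epsilon)x_0\}}\ge\frac{\epsilon}{6ax_0},$$
which gives the result. ∎

## Appendix B Properties of K

We use the notation
$$c=\sqrt{\nu/d},\quad \rho=\frac{\lambda}{\sqrt{d\nu}},\quad \ell=c+\rho+\frac1\rho,\quad L=\ell\sqrt{d\nu}=\lambda+\nu+\frac{d\nu}\lambda,$$
$$\kappa=\frac{\lambda}{L-\lambda}=\frac{\lambda^2}{\nu(\lambda+d)}=\frac{\rho^2}{1+c\rho}.$$

Let $N$ be a $\nu\times d$ standard normal matrix. If $\nu\to\infty$ and $c\to c_0\in[0,\infty)$, the empirical spectral distribution of $(NN^T-dI)/\sqrt{d\nu}$ converges weakly in probability to a law $M_{c_0}$ (Marchenko and Pastur, 1967; Bai and Yin, 1988, for $c_0=0$). The law $M_c$ has mean zero, variance one and support in $[-2,c+2]$. Its Stieltjes transform is
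$$\int\frac{dM_c(x)}{z-x}=\frac{w}{1+cw},\qquad z=c+w+1/w,\quad 0<w<1.\tag{B.1}$$
Its moments $m_k(c)$ are nonnegative, as Appendix C also shows.

Integrating (B.1) from $z=\infty$ gives
$$\int\log(z-x)\,dM_c(x)=\int_0^w\frac{y\,dy}{1+cy}+\log(c+1/w),$$
and this extends to $w=1$ by monotone convergence. Taking $w=\min(\rho,1/\rho)$ gives $z=\ell$. Comparison with (3) yields
$$\frac{2K}\nu=\int\log\frac{\ell-x}{\ell-\rho}\,dM_c(x)=-\log\Big(1-\frac\lambda L\Big)-\sum_{k\ge1}\frac{m_k(c)}{k\ell^k}.\tag{B.2}$$

For fixed $d$ and $\nu$, differentiation gives
$$\frac{\partial}{\partial\rho}\frac{2K}{\nu}=\frac{\rho}{1+c\rho}-\frac{(\rho-1/\rho)^2\,\mathbf 1\{\rho>1\}}{(\rho+c)(1+c\rho)}.\tag{B.3}$$
The first term is the derivative of $2K_0/\nu$. This proves the comparisons of $K$ and $K_0$ in Section 3.1.

The ratio of (B.3) to $\partial\log(1+\kappa)/\partial\rho$ equals
$$\frac{1+c\rho+\rho^2}{2+c\rho}\quad(\rho\le1),\qquad \frac{2+c\rho-\rho^{-2}}{2+c\rho}\cdot\frac{1+c\rho+\rho^2}{c\rho+\rho^2}\quad(\rho>1).$$
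Both expressions lie in $[1/2,2]$. Together with (B.2), this gives
$$(\nu/4)\log(1+\kappa)\le K\le(\nu/2)\log(1+\kappa).\tag{B.4}$$
So, when $\nu\to\infty$, the conditions $K\to\infty$, $\nu\kappa\to\infty$ and $\lambda/\sqrt d\to\infty$ are equivalent. If $\kappa\to\infty$, then (3) gives $K\ge(\nu/2)\log\kappa$, and hence $K\sim(\nu/2)\log\kappa$.

Finally, $\rho\,\partial\log(1+\kappa)/\partial\rho\le2\log(1+\kappa)$. With (B.3), (B.4) and the ratio bound, this gives
$$0\le\frac{\partial\log K}{\partial\log\lambda}\le8,\qquad 0\le\frac{\partial\log K_0}{\partial\log\lambda}\le2.\tag{B.5}$$

## Appendix C A comparison lemma

The next lemma compares an arbitrary covariance matrix, in any dimension, with the identity matrix in dimension $d$.

**Lemma 3.** *Let $\nu\to\infty$, $\|\Sigma\|\le1$, $\operatorname{tr}(\Sigma^2)\le d$ and $\|\zeta\|^2\le\lambda$. Put $W=G-\operatorname{tr}(\Sigma)I$. Then*

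**a.** *for each fixed $k\ge1$, $L^{-k}\operatorname{tr}(W^k)\le\nu m_k(c)\ell^{-k}+O_p(1)$;*

**b.** *$\|W\|\le L\{1+o_p(1)\}$.*

**Proof.** For small symmetric $H$, the moment generating function of a normal quadratic form gives
$$\log Ee^{\operatorname{tr}(HW)}=\sum_{k\ge2}\frac{2^{k-1}}k\operatorname{tr}(H^k)\operatorname{tr}(\Sigma^k)+\sum_{k\ge1}2^{k-1}(H^k)_{11}\,\zeta^T\Sigma^{k-1}\zeta.\tag{C.1}$$
Thus a joint cumulant of $k$ entries of $W$ is a linear combination of $\operatorname{tr}(\Sigma^k)$ and $\zeta^T\Sigma^{k-1}\zeta$ with nonnegative coefficients. The trace does not occur when $k=1$. The coefficients depend only on which indices are equal to each other or to 1.

Let $Z^\circ=\sqrt\lambda\,e_1e_1^T+N$ have size $\nu\times d$, and put $W^\circ=Z^\circ Z^{\circ T}-dI$. We have $\operatorname{tr}(\Sigma^k)\le d$ for $k\ge2$ and $\zeta^T\Sigma^{k-1}\zeta\le\lambda$. Each cumulant of $W$ therefore lies between zero and the corresponding cumulant of $W^\circ$.

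A moment is a sum of products of cumulants over set partitions. The covariance of two monomials is the same sum restricted to partitions with a block meeting both monomials. Hence
$$0\le E\operatorname{tr}(W^k)\le E\operatorname{tr}(W^{\circ k}),\qquad \operatorname{var}\operatorname{tr}(W^k)\le\operatorname{var}\operatorname{tr}(W^{\circ k}).\tag{C.2}$$

**Part (a).** Grouping index tuples by their pattern shows that the two upper bounds in (C.2) are polynomials in $(\nu,d,\lambda)$, with coefficients depending only on $k$. Each factor $d$ uses at least two entries, and each factor $\lambda$ uses at least one. So a monomial $\nu^jd^b\lambda^i$ has $2b+i\le k$ in the mean and $2b+i\le2k$ in the variance.

To find the total degrees, let $(\nu,d,\lambda)=T(\nu_0,d_0,\lambda_0)$, with positive integers $\nu_0,d_0$ and an integer $T\to\infty$. All moments of $\|Z^\circ\|^2/T$ stay bounded, and the signal changes $W^\circ$ by a matrix of rank at most two. The Marchenko–Pastur theorem therefore gives
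$$E\operatorname{tr}(W^{\circ k})=\nu(d\nu)^{k/2}m_k(c)+o(T^{k+1}).$$
This holds along every such ray. It follows that $\nu(d\nu)^{k/2}m_k(c)$ is the homogeneous part of degree $k+1$, that it is nonnegative, and that all other monomials have total degree at most $k$.

The Gaussian Poincaré inequality, $\operatorname{var}f\le E\|\nabla f\|^2$, bounds the variance by $4k^2\nu E(\|W^\circ\|^{2k-2}\|Z^\circ\|^2)=O(T^{2k})$. The variance thus has total degree at most $2k$.

Now let $(\nu,d,\lambda)$ be arbitrary. Since $\nu\le L$, $\lambda\le L$ and $d\nu\le L^2$,
$$\nu^jd^b\lambda^i\le L^{2b+i}\nu^{j-b}\le L^{\max(2b+i,\ j+b+i)}.$$
By (C.2), $L^{-k}\operatorname{tr}(W^k)$ has mean at most $\nu m_k(c)\ell^{-k}+O(1)$ and variance $O(1)$. This proves (a).

**Part (b).** We adapt the Gaussian comparison argument in Davidson and Szarek (2001). Over unit vectors $v$ and $y$, the increments of $v^TNy$ have variances no larger than those of $g^Tv+h^Ty$, where $g$ and $h$ are independent standard normal vectors. Add the common mean $\sqrt\lambda\,v_1y_1$ to both processes. The Sudakov–Fernique inequality gives
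$$E\|Z^\circ\|\le4+\max_{v_1,y_1}\Big\{\sqrt\lambda\,v_1y_1+\sqrt{\nu(1-v_1^2)}+\sqrt{d(1-y_1^2)}\Big\}.$$
The constant 4 covers $E|g_1|$, $E|h_1|$ and the expected excesses of $\|g\|$ over $\sqrt\nu$ and of $\|h\|$ over $\sqrt d$. Two applications of the Cauchy–Schwarz inequality bound the expression in braces by
$$\sqrt{\lambda v_1^2+d}+\sqrt{\nu/\lambda}\sqrt{\lambda(1-v_1^2)}\le\sqrt{(1+\nu/\lambda)(\lambda+d)}=\sqrt{L+d}.$$

Put $r=4+\sqrt{L+d}$ and $X=(\|Z^\circ\|-r)_+$. Gaussian concentration gives $P(X>x)\le e^{-x^2/2}$. Also $(\|Z^\circ\|^2-d-L)/r\le8+2X+X^2/4$. Expanding the exponentials and using (C.2),
$$Ee^{\|W\|/r}\le E\operatorname{tr}(e^{W/r}+e^{-W/r})\le2E\operatorname{tr}(e^{W^\circ/r})\le C\nu e^{L/r}$$
for an absolute constant $C$. Hence $\|W\|\le L+r\{\log\nu+O_p(1)\}$. Since $r/L=O(\nu^{-1/2})$, part (b) follows. ∎

Taking $\zeta=0$ and $\lambda=\sqrt{d\nu}$ in part (b) bounds the matrix $W_-$ obtained by deleting the first row and column, whose law does not depend on $\zeta$:
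$$\|W_-\|\le(\nu+2\sqrt{d\nu})\{1+o_p(1)\}.\tag{C.3}$$

## Appendix D Proof of Theorem 1

**Part (a).** Condition on $Z^TZ$. Then $E(B_x^{1/2})$ is the Hellinger affinity between the uniform law and the law with density (A.1). The affinity cannot decrease when $u$ is replaced by the statistics $\log|u_i/u_{\nu+1-i}|$, $i\le\nu/2$.

Under the uniform law, these statistics are independent with density $1/(\pi\cosh y)$. Under (A.1), they are independent and shifted by
$$r_i=\tfrac12\log\{(1+xq_{\nu+1-i})/(1+xq_i)\}\ge0.$$
The affinity for a shift $r$ is $\pi^{-1}\int\{\cosh^2y+\sinh^2(r/2)\}^{-1/2}dy$. It is strictly decreasing in $r\ge0$, has a negative second derivative at zero, and is $O(re^{-r/2})$ at infinity. It is therefore at most $\exp\{-c_1\min(r^2,r)\}$ for an absolute $c_1>0$. With $R^2=\sum r_i^2$, we obtain
$$E(B_x^{1/2})\le\exp\{-c_1\min(R^2,R)\}.$$

Because $q_1=0$, every $1+xq_i$ is at most $e^{2R}$. Hence $x(q_{\nu+1-i}-q_i)\le2e^{2R}r_i$. Centering the $q_i$ at their median shows that $1\le\sum_{i\le\nu/2}(q_{\nu+1-i}-q_i)^2$. It follows that $x\le2Re^{2R}$. Consequently $\sup_{x\ge\sqrt a}E(B_x^{1/2})\le\epsilon(a)$, where $\epsilon(a)$ depends only on $a$ and tends to zero.

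Fix $\beta\in(0,1)$ and let $q_*$ be the $\beta$-quantile of the continuous variable $q_0$. Each $B_x$ decreases in $q_0$, so its value at $q_*$ is at most $\{\epsilon(a)/\beta\}^2$. With probability $1-\beta$, the part of the integral (1) over $x\ge\sqrt a$ is therefore at most $\{\epsilon(a)/\beta\}^2$. The remaining part has expectation at most $a^{-1/2}$. Let $a\to\infty$ and then $\beta\to0$.

**Part (b).** Take any sequence of parameters in $\mathcal A(d,\lambda)$. Increase $\sigma$ until the last inequality in (2) is an equality. Since $BF_{10}$ is scale invariant, we may take $\sigma=1$, and Lemma 3 applies. We have $E(W_{11})=\lambda$ and $\operatorname{var}(W_{11})\le2d+4\lambda$, so $W_{11}/\lambda\to1$ in probability. Neither $\psi$ nor $s$ changes when $G$ is replaced by $W$.

By passing to subsequences, we may assume that $\kappa$ is bounded or that $\kappa\to\infty$. By Lemma 2, it suffices to find, for each small $\epsilon>0$, an admissible $b$ with
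$$\psi(b)\ge\{1-C\epsilon-o_p(1)\}K,\qquad \log(1+sb)=o_p(K),\tag{D.1}$$
where $C$ does not depend on $\epsilon$.

*Bounded $\kappa$.* By (B.4), $\nu\kappa\le CK$. Put $z=(1+\epsilon)L$ and $b=1/(z-W_{11})$. By Lemma 3(b), $\|W\|/z\le(1+\epsilon/2)^{-1}$ with probability tending to one. On this event $b$ is admissible, $b=O(1/L)$, and
$$2\psi(b)=-\nu\log(1-W_{11}/z)-\sum_{k\ge1}\frac{\operatorname{tr}(W^k)}{kz^k}.$$
Lemma 3(a) with $k=2$ gives
$$\operatorname{tr}(W^2)/L^2\le d\nu^2/L^2+O_p(1)\le\nu\kappa+O_p(1).$$
Since $s^2\le\operatorname{tr}(W^2)$, we have $(sb)^2=O_p(K)$.

Also $|\operatorname{tr}(W^k)|\le\|W\|^{k-2}\operatorname{tr}(W^2)$ for $k\ge2$. For a large fixed $k_0$, the terms with $k>k_0$ therefore total at most $\epsilon K$ with probability tending to one. Apply Lemma 3(a) to the other terms, and use $m_k(c)\ge0$ and (B.2). This gives
$$2\psi(b)\ge(2-\epsilon)K-O_p(1)-\nu\log\frac{1-W_{11}/z}{1-\lambda/L}.$$
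The last logarithm is at most $(\lambda/L-W_{11}/z)/(1-\lambda/L)\le\kappa\{\epsilon+o_p(1)\}$. Thus (D.1) holds.

*Diverging $\kappa$.* Now $\nu+\sqrt{d\nu}=o(\lambda)$, so $\|W_-\|=o_p(\lambda)$ by (C.3). Let $j$ be the first column of $W$ without its first entry. Then
$$E\|j\|^2=(\nu-1)\{\operatorname{tr}(\Sigma^2)+\zeta^T\Sigma\zeta\}\le\lambda^2/\kappa.$$
Take $b=\kappa^{1-\epsilon}/\lambda$. With probability tending to one, the lower right block of $I+b(W_{11}I-W)$ is at least $(b\lambda/2)I$. Its Schur complement is then at least $1-2b\|j\|^2/\lambda=1-O_p(\kappa^{-\epsilon})$. Hence $b$ is admissible, and
$$2\psi(b)\ge(\nu-1)\log(\kappa^{1-\epsilon}/2)-o_p(1).$$
Finally, $sb\le\sqrt\nu\,\|W\|b=O_p(\sqrt\nu\,\kappa)$. Since $K\sim(\nu/2)\log\kappa$, (D.1) holds. ∎

## Appendix E Proofs of Theorem 2 and Proposition 1

**Theorem 2, part (a).** This follows from Theorem 1(b).

**Theorem 2, part (b).** The claim about e-values follows from the claim about tests by Markov's inequality. For tests, we construct a mixture $P$ of alternatives and a mixture $Q$ of null distributions such that, under $P$,
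$$\log(dP/dQ)\le\{1+o_p(1)\}K.\tag{E.1}$$
This suffices because
$$E_P(\phi_n)\le P\{\log(dP/dQ)>(1+\epsilon/2)K\}+e^{(1+\epsilon/2)K}E_Q(\phi_n).$$

We make two reductions. First, give $\mu$ the prior $N_p(0,TI)$ under both mixtures. For fixed $n$, as $T\to\infty$, each joint law approaches in total variation the law under which $A\sim N_p(0,TI)$ independently of $Z$. Choose $T$ so that both errors are below $e^{-2K}$. We may then regard $A$ as external randomization.

Second, we work with $p=d$, with $\Sigma=I_d$ under $P$, and with priors satisfying $\|\zeta\|^2/\lambda\to1$ in probability. To return to $\mathcal A(d,\lambda)$, run the construction with $\lambda(1+\epsilon_n)$ in place of $\lambda$. Let $\epsilon_n\downarrow0$ so slowly that $\|\zeta\|^2\ge\lambda(1+\epsilon_n/2)$ with probability tending to one. By (B.5), $K$ changes by a factor $1+o(1)$. Then append $p-d$ independent noise coordinates with the same law under $P$ and $Q$. If their variance is small enough, (2) holds with $\sigma^2=1+\epsilon_n/2$.

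Put $t=\lambda/d$. Along subsequences there are three cases.

*Case 1: $t\to\infty$.* Under $P$, let $\zeta=\sqrt\lambda\,e_1$. Under $Q$, let the covariance matrix be $I+\zeta\zeta^T/\nu$. With $y\sim N_\nu(0,I)$ denoting the first noise column, the log likelihood ratio under $P$ is
$$K_1+\frac{2\sqrt\lambda\,y_1-(\lambda/\nu)(\|y\|^2-\nu)}{2(1+\lambda/\nu)},\qquad K_1=\frac\nu2\log\Big(1+\frac\lambda\nu\Big).$$
Its mean is $K_1\to\infty$ and its variance is at most $2K_1$.

If $\rho\le1$, then $K\sim\lambda/2\ge K_1$. If $\rho>1$, then (3) gives $2K\ge2K_1-d\log(1+\nu/\lambda)$. In that case $\nu/\lambda<t$, so
$$d\log(1+\nu/\lambda)\le\min\{d\log(1+t),\nu/t\}=o\{\min(\lambda,\nu)\}=o(K_1).$$
Thus (E.1) holds.

*Case 2: $t$ is bounded and $\limsup\rho\le1$.* Here $d\to\infty$. Let $\zeta\sim N_d(0,tI)$ under $P$, and let $Q$ be the null distribution with covariance $I$. Under $P$, the log likelihood ratio is distributed as
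$$\tfrac12\{t\chi_d^2-d\log(1+t)\}=K_0+O_p(K_0^{1/2}),$$
because $t^2d\le4(1+t)K_0$. By (3) and (B.5), $K_0\sim K$.

*Case 3: $t$ is bounded and $\rho\to\rho_0\in(1,\infty]$.* Again $d\to\infty$. We may assume that $c=t/\rho\to c_0<\infty$. By (B.4), $K/\nu$ is bounded away from zero.

Take independent $g\sim N_\nu(0,I)$ and $h\sim N_d(0,I)$. Put $\tau=t\|g\|^2/\nu$ and $v=g/\|g\|$. Define the laws of $(\tau,Z)$ by
$$P:\ Z=\sqrt\tau\,e_1h^T+N,\qquad Q:\ Z=\sqrt\tau\,vh^T+N.$$
Under $Q$ and given $h$, the rows of $Z$ are independent $N_d(0,I+thh^T/\nu)$ vectors. So the law of $Z$ under $Q$ is a mixture of null distributions. Integrating out $h$ gives
$$\frac{dQ}{dP}=E_v\exp\Big\{\frac{\tau(v^TGv-G_{11})}{2(1+\tau)}\Big\}\ge\Pi,\qquad \Pi=P_v(v^TGv\ge G_{11}).$$
This is a rank-one spherical integral of the kind studied by Guionnet and Maïda (2005) and Onatski *et al.* (2013). Luneau *et al.* (2020) computed the mutual information in a closely related model. We give a direct bound that also covers $c_0=0$ and $\rho_0=\infty$.

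Work under $P$. Let $J=(G-dI)/\sqrt{d\nu}$ have eigenvalues $x_1\ge\dots\ge x_\nu$, lower right block $J_-$, and first column $(J_{11},j^T)^T$. Then $J_{11}/\rho\to1$ in probability. The spectral distribution of $J_-$ tends to $M_{c_0}$, and $\|J_-\|\le c_0+2+o_p(1)$ by (C.3).

The first row of $Z$ has a uniform direction, independent of its length and of the other rows. Represent this direction by a normalized standard normal vector. We obtain
$$j=(1+c\rho)^{1/2}\{1+o_p(1)\}\,j_0,\qquad j_0\mid J_-\sim N\{0,(I+cJ_-)/\nu\}.$$
By Chebyshev's inequality and (B.1), $\|j_0\|^2\to1$ and, for $z=c_0+w+1/w$ with $0<w<1$,
$$j_0^T(zI-J_-)^{-1}j_0\to\int\frac{1+c_0x}{z-x}\,dM_{c_0}(x)=w$$
in probability. Above the spectrum of $J_-$, the function $z-J_{11}-j^T(zI-J_-)^{-1}j$ is increasing, and its zero is $x_1$. For $i\ge2$, put
$$\beta_i=(x_1-J_{11})/(x_1-x_i).$$

If $\rho_0<\infty$, that function tends to $(c_0+1/w)(1-\rho_0w)$. Hence $x_1\to c_0+\rho_0+1/\rho_0>c_0+2$. Interlacing, (B.1) and (B.2) then give
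$$\max_i\beta_i=O_p(1),\qquad \frac1\nu\sum_i\beta_i\xrightarrow{p}\bar\beta<1,\qquad -\frac12\sum_i\log\beta_i=\{1+o_p(1)\}K,\tag{E.2}$$
with $\bar\beta=(c_0+1/\rho_0)/(c_0+\rho_0)$.

If $\rho_0=\infty$, then $\|j\|$ and $\|J_-\|$ are $O_p(1)$. So $x_1/\rho\to1$ and $\max_{i\ge2}|x_i|=O_p(1)$. The equation for $x_1$ gives $x_1-J_{11}=\{1+o_p(1)\}(1+c\rho)/\rho$. Thus $\beta_i=\{1+o_p(1)\}/\kappa$ uniformly in $i$, and $\kappa\to\infty$. So (E.2) holds with $\bar\beta=0$.

Now condition on $G$, and let $y_1,\dots,y_\nu$ be independent standard normal variables. Then $\Pi=P(y_1^2\ge V)$, where $V=\sum_{i\ge2}(\beta_i^{-1}-1)y_i^2$. For $0\le x\le2\nu$, we have $P(y_1^2\ge x)\ge c_2\nu^{-1/2}e^{-x/2}$ with an absolute $c_2>0$. Rescaling the $y_i$ gives
$$\Pi\ge c_2\nu^{-1/2}E\big[e^{-V/2}\mathbf 1\{0\le V\le2\nu\}\big]=c_2\nu^{-1/2}\prod_{i\ge2}\beta_i^{1/2}\;P\Big\{0\le\sum_{i\ge2}(1-\beta_i)y_i^2\le2\nu\Big\}.$$
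By (E.2) and Chebyshev's inequality, the last conditional probability tends to one in probability. Hence $-\log\Pi\le\{1+o_p(1)\}K$, which proves (E.1). ∎

**Proposition 1.** Rescale so that the smallest $\sigma$ satisfying the first two inequalities in (2) is one. Under $H_0$, (C.1) gives $Ee^{\beta W_{11}/2}\le\{e^\beta(1-\beta)\}^{-d/2}$ for $0<\beta<1$. Taking $\beta=y/(y+d)$ gives $P(W_{11}\ge y)\le e^{-K_0(y)}$, where $K_0(y)$ is $K_0$ evaluated at $\lambda=y$.

By (B.5), rejecting when $W_{11}\ge(1-\epsilon)^{1/2}\lambda$ has level $e^{-(1-\epsilon)K_0}$. Under the alternative, $W_{11}$ has mean $\|\zeta\|^2\ge\lambda$ and variance at most $2d+4\|\zeta\|^2$. The power therefore tends to one uniformly.

For the converse with bounded $t$, the construction in Case 2 uses the same covariance matrix under both hypotheses. It gives a log likelihood ratio $\{1+o_p(1)\}K_0$ whatever the value of $\rho$. For $t\to\infty$, test $\zeta=\sqrt\lambda\,e_1$ against zero with covariance $I$. The log likelihood ratio is $\lambda/2+O_p(\sqrt\lambda)$, and $K_0\sim\lambda/2$. ∎

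## Appendix F Proof of Theorem 3

The matrix $Z$ of Section 3.2 has $n_1$ independent normal rows with covariance $\Sigma_1+(n_1/n_2)\Sigma_2$. The first row has mean $\zeta$ and the others have mean zero. The proofs of Lemma 1, Theorem 1 and Theorem 2(a) use only this structure.

For Theorem 2(b), fix $\mu_2=0$ and let $\Sigma_2$ be a small multiple of the identity under both hypotheses. The second sample is then external randomization. An orthogonal transformation turns the first sample into $n_1$ independent rows with covariance $\Sigma_1$, the first with mean $\zeta$ and the others with mean zero. The constructions of Appendix E apply to this matrix with $\nu=n_1$. If $\Sigma_2$ is small enough, the slack in $\sigma^2=1+\epsilon_n/2$ also ensures (2) for $\Sigma_1+(n_1/n_2)\Sigma_2$. ∎
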